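# Subgame perfect equilibria beyond Stackelberg games: from robust to generic non-existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous Stackelberg game with compact action sets always has subgame perfect Nash equilibria, and their outcomes are the lower Stackelberg equilibria. With simultaneous or chance moves, equilibria may fail to exist even in mixed strategies, but the classical counterexamples rest on exact ties. We show that perturbing the objective functions does not remove the failure. First, we construct two-player, eight-stage game forms with continuous, history-dependent compact action sets in which a generic pair of continuous objective functions has no subgame perfect Nash equilibrium: the pairs having one are dense but meager. One simultaneous move, or one toss of a fair coin, is enough. Secondly, for a related game with a coin toss, non-existence holds at all but countably many points of every line of a fixed direction within an open ball of objective functions. Finally, we exhibit open sets of smooth games without equilibria, including a $C^2$-open set of deterministic three-stage games with fixed action sets.

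**Keywords:** Stackelberg game; lower Stackelberg equilibrium; subgame perfect Nash equilibrium; generic non-existence; stability under perturbation.

## 1 Introduction

The subgame perfect Nash equilibrium (SPNE for short) is the standard solution concept for hierarchical games. For one leader and one follower, Caruso, Ceparano and Morgan [3] characterize its outcomes by a single inequality, which defines the *lower Stackelberg equilibria* (LSEs), and study their stability under perturbation. They propose to carry this analysis to levels with several players. The case of one leader and several followers is treated by Caruso, Ceparano and Quartieri [4].

For longer hierarchies with continuous data, what is known depends on the kind of moves allowed.

- *One mover at a time and no chance.* An SPNE always exists; see Harris [5] and Hellwig and Leininger [8].
- *Simultaneous moves.* Harris, Reny and Robson [6] give a two-stage game without SPNEs, and restore existence by adding a public randomization device.
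- *Chance moves.* Luttmer and Mariotti [12] give a five-stage game of perfect information without SPNEs. Existence holds when chance moves are atomless and follow every simultaneous stage; see He and Sun [7] and Barelli and Duggan [2].

Another recent remedy is to allow finitely additive strategies; see Khan, Pedersen and Stinchcombe [11].

The counterexamples of [6, 12] use exact coincidences, such as two followers becoming indifferent at the same point. One could therefore hope that equilibria exist for all objective functions outside an exceptional set, so that a stability theory like that of [3] would survive generically. We show that this hope fails in the class of continuous games. To our knowledge, no open or residual set of such games without SPNEs was previously known. Table 1 lists the results.

| Result | Game form | Objective functions without SPNEs |
|---|---|---|
| Theorem 3.1 | two players, history-dependent action sets, one simultaneous move or one coin toss | a residual subset of *all* continuous functions |
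| Theorem 3.2 | two players, history-dependent action sets, one coin toss | within an open ball, all but countably many on each line of a fixed direction |
| Theorem 4.1 | two players, history-dependent action sets, one simultaneous move or one coin toss | a $C^2$-open or a $C^1$-open set, respectively |
| Theorem 4.2 | four players, three stages, fixed action sets, no chance | a $C^2$-open set |

*Table 1: Non-existence results of this paper.*

Theorem 3.1 is the main result. It is sharp in two respects. Without its one simultaneous or chance move an SPNE would always exist. Moreover, the games with an SPNE are dense (Proposition 3.1), so "meager" cannot be replaced by "nowhere dense".

Some ingredients come from earlier work. Making a lottery disappear in a limit is the mechanism of [6, 12], and the last two stages in Theorem 4.2 are a variant of the example of [6]. Generating a lottery by matching pennies goes back to Aumann, Maschler and Stearns [1]. The nested construction in Lemma 3.3 is in the spirit of Newhouse [13]. The new point is a game whose lower levels detect whether a lottery is available, for generic objective functions. A leader is thereby forced to minimize over an open set.

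Section 2 fixes the setting. Section 3 proves the results for continuous objective functions, and Section 4 those for smooth ones. Section 5 states conclusions and open questions.

## 2 Starting point: existence in hierarchical games

All players minimize. A *continuous game* has finitely many stages, and all past moves are observed. At each stage the movers choose from non-empty compact sets that depend continuously on the history. Chance moves have weakly continuous distributions, and the objective functions, or *costs*, are continuous. Strategies are Borel maps from histories to mixed actions. An SPNE is a strategy profile that is a Nash equilibrium after every history.

The following result is our reference point.

**Theorem 2.1** (Proposition 3.1 and Theorem 4.1 in [3]). *Let $X$ be non-empty and compact, let $\mathcal Y$ be continuous with non-empty compact values, and let $l,f$ be continuous. Put $\Psi(x)=\arg\min_{y\in\mathcal Y(x)}f(x,y)$. The pure SPNE-outcomes of the Stackelberg game $\langle X,\mathcal Y,l,f\rangle$ are the pairs $(\bar x,\bar y)$ with $\bar x\in X$ and*

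$$\bar y\in\Psi(\bar x),\qquad l(\bar x,\bar y)\le\inf_{x\in X}\sup_{y\in\Psi(x)}l(x,y).\tag{1}$$

*They form a non-empty closed set.*

Spaces of continuous functions carry the supremum norm, with the maximum taken over components. A set is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager. We use two standard facts (see [10, Section 8]).

- The preimage of a meager set under a continuous open map is meager. By the Tietze and open mapping theorems, this applies to the restriction of continuous functions to a closed subset.
- A meager subset of a product of two Polish spaces has meager sections at a residual set of points of the first factor (Kuratowski–Ulam theorem).

## 3 Generic non-existence

### 3.1 A game that detects lotteries

Let $\alpha\colon[0,1]^2\to[-1,1]$ be continuous and put $\alpha_+=\max\{\alpha,0\}$. Consider the following game, in which player 1 has cost $l$ and player 2 has cost $f$.

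1. Player 2 chooses $\theta\in[0,1]$.
2. Player 1 chooses $x\in[0,1]$.
3. Player 2 either ends the game (*stop*) or goes on.
4. Player 1 either ends the game (*quit*) or chooses $z=(z_0,z_1,z_2)\in[-1,1]^3$ and $\rho\in[0,\alpha_+(\theta,x)]$.
5. Player 2 either ends the game (*exit*) or goes on.
6. A pair $s=(s_1,s_2)$ is determined. In the *simultaneous version*, each player $i$ chooses $s_i\in\{0,\rho\}$. In the *coin version*, $s_2=0$ and a fair coin selects $s_1\in\{0,\rho\}$.
7. Player 1 either ends the game (*out*) or goes on.
8. Player 2 chooses *accept* or *reject*.

We encode actions as vectors, with the ending actions as isolated points. After an ending action, all action sets are $\{0\}$. The constraint maps and the distribution of the coin are then continuous. Note that when $\rho=0$, stage 6 has only one possible result.

Let $Z$ be the compact set of terminal histories for $\alpha\equiv1$. Costs $u=(l,f)$ are defined on $Z$, whatever $\alpha$ is, and the game is denoted by $\Gamma(\alpha,u)$. The reference costs $u^0=(l^0,f^0)$ are:

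| | stop | quit | exit | out | accept | reject |
|---|---|---|---|---|---|---|
| $l^0$ | $x$ | 29 | 30 | 30 | 10 | 31 |
| $f^0$ | 3 | 0 | 14 | 0 | $20-h^0$ | 20 |

where

$$h^0=z_0+z_1s_1+z_2s_2+s_1s_2\in[-4,4].$$

Let $B$ be the open ball of radius $1/2$ around $u^0$ in $C(Z,\mathbb R^2)$. For any $u$, define

$$\varphi(\theta,x)=l(\theta,x,\text{stop}),\qquad O_\theta=\{x\mid\alpha(\theta,x)>0\},$$

$$h(\theta,x,z,\rho,s)=f(\theta,x,z,\rho,s,\text{reject})-f(\theta,x,z,\rho,s,\text{accept}).$$

If $u\in B$, then $|h-h^0|<1$.

**Definition 3.1.** A pair $(\theta,x)$ is *splitting* if there are $z$ and $\rho\in\,]0,\alpha(\theta,x)[$ such that, over the possible results $s$ of stage 6, $h$ has one strict sign when $s_1=s_2$ and the opposite strict sign when $s_1\ne s_2$.

A point $\theta$ is a *trap* if $O_\theta\neq\emptyset$ and, for each $x\in O_\theta$, there is a splitting pair $(\theta,x')$ with $\varphi(\theta,x')<\varphi(\theta,x)$.

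The set of splitting pairs is open, because it is defined by strict inequalities.

**Lemma 3.1.** *In either version, if $u\in B$ and $\theta$ is a trap, then the subgame following $\theta$ has no SPNE.*

*Proof.* Suppose that it has one, and let $w(x)$ be the expected cost of player 1 after $x$. For player 1, *stop* costs less than $1.5$ and every other ending costs more than $9.5$. Hence

$$w(x)\ge\varphi(\theta,x)\quad\text{for every }x.\tag{2}$$

*Claim 1: if $x\notin O_\theta$, then $w(x)>28.5$.*

Here $\rho=0$ is forced, so each $z$ leads to a single history at stage 7.

Suppose player 1 plays *out* there with positive probability. Then her equilibrium cost at that history is the cost of *out*, which exceeds $29.5$. The cost of *exit* also exceeds $29.5$.

Suppose instead that she never plays *out* there. Then going on at stage 5 costs player 2 more than $15.5$, while *exit* costs him less than $14.5$. So he exits.

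In both cases, choosing $z$ costs player 1 more than $29.5$. Since *quit* costs her less than $29.5$, she quits. Thus going on at stage 3 costs player 2 less than $0.5$, and he does not stop. The claim follows.

*Claim 2: if $(\theta,x)$ is splitting, then $w(x)=\varphi(\theta,x)$.*

Take $(z,\rho)$ as in Definition 3.1. Where $h>0$, player 2 accepts and player 1 goes on at stage 7. The costs are then $l<10.5$ and $f<24.5$. Where $h<0$, player 2 would reject, so player 1 plays *out*. The costs are then $l<30.5$ and $f<0.5$.

In the coin version, each case has probability $1/2$. In the simultaneous version, either player can give each case probability $1/2$ by mixing uniformly. So the equilibrium costs at stage 6 are below $20.5$ for player 1 and below $12.5$ for player 2. Since *exit* costs more than $13.5$, player 2 goes on at stage 5.

Therefore the equilibrium cost of player 1 at stage 4 is below $20.5$. At every ending other than *stop* we have $l+f>25$. So going on at stage 3 costs player 2 more than $4.5$, while *stop* costs him less than $3.5$. He stops, and the claim follows.

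By (2), the two claims and the definition of a trap, for every $x$ there is an $x'$ with $w(x')<w(x)$. An optimal mixed action at stage 2 would have to be concentrated on minimizers of $w$, and there are none. ∎

**Remark 3.1.** Let $\Psi(x)$ be the set of equilibrium outcomes after $x$. The proof shows that, at a trap, the LSE problem (1) for player 1 has no solution.

### 3.2 Non-existence for generic data

Let $\mathcal A$ be the open set of functions $\alpha\in C([0,1]^2)$ such that $\|\alpha\|<1$ and $\alpha(0,x)<0<\alpha(1,x)$ for all $x$. Two lemmas show that traps exist for generic data.

**Lemma 3.2.** *In either version, there is a residual set of $u\in B$ for which, whatever $\alpha$ is, every pair $(\theta,x)$ with $\alpha(\theta,x)>0$ is splitting.*

*Proof.* Let $S_n$ be the set of $u\in B$ with the following property: for every $(\theta,x)$ there are $z$ and $\rho\in\,]0,1/n[$ such that $h>0$ when $s_1=s_2$ and $h<0$ when $s_1\neq s_2$. By compactness of $[0,1]^2$, the set $S_n$ is open. It suffices to prove that it is dense in $B$.

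Let $u\in B$ and let $\epsilon>0$ be small. At $\rho=0$, the function $h$ is negative for $z=(-1,0,0)$ and positive for $z=(1,0,0)$. So for each $(\theta,x)$ it vanishes at some $z(\theta,x)$. By uniform continuity, there is $\bar\rho\in\,]0,1/n[$ such that

$$|h(\theta,x,z(\theta,x),\bar\rho,s)|<\epsilon\quad\text{for all }\theta,x,s.$$

Choose a continuous $\chi\colon Z\to[-1,1]$ that vanishes at the *reject* histories and, at the *accept* histories with $\rho=\bar\rho$, equals $1$ if $s_1=s_2$ and $-1$ otherwise. Then $(l,f-\epsilon\chi)\in S_n$. ∎

**Lemma 3.3.** *For a residual set of pairs $(\alpha,\varphi)\in\mathcal A\times C([0,1]^2)$, there is a $\theta$ such that $O_\theta\ne\emptyset$ and $\varphi(\theta,\cdot)$ has no minimum on $O_\theta$.*

*Proof.* Let $I=[p,q]\subseteq[0,1]$, where $p<q$ are rational, and let $\lambda$ be rational. Call $(I,\lambda)$ *active* for $(\alpha,\varphi)$ if:

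- (A1) $\alpha(\theta,x)<0$ whenever $\theta\in I$ and $\varphi(\theta,x)=\lambda$;
- (A2) $\alpha(p,x)<0$ whenever $\varphi(p,x)\le\lambda$;
- (A3) $\alpha(q,x)>0$ and $\varphi(q,x)<\lambda$ for some $x$.

Call an active pair $(I',\lambda')$ an *$n$-successor* of $(I,\lambda)$ if $I'\subseteq I$ and, for every $\theta\in I'$:

- (S1) $\alpha(\theta,x)>0$ and $\varphi(\theta,x)<\lambda$ for some $x$;
- (S2) $\alpha(\theta,x)<1/n$ whenever $\varphi(\theta,x)\le\lambda$.

By compactness, all five conditions are open in $(\alpha,\varphi)$.

*Claim 1: if $(I,\lambda)$ is active, then it has an $n$-successor after an arbitrarily small perturbation of $(\alpha,\varphi)$.*

Fix a small $\epsilon\in\,]0,1/n[$. Let $\theta^*$ be the least point of $I$ for which some $x^*$ satisfies $\alpha(\theta^*,x^*)\ge0$ and $\varphi(\theta^*,x^*)\le\lambda$. It exists by (A3). Moreover, $\theta^*>p$ by (A2), and $\varphi(\theta^*,x^*)<\lambda$ by (A1).

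Choose $\theta_0\in\,]p,\theta^*[$ and a non-degenerate closed interval $J\ni x^*$ such that

$$\varphi(\theta_0,\cdot)<\lambda\quad\text{and}\quad\alpha(\theta_0,\cdot)>-\epsilon\quad\text{on }J.$$

By minimality of $\theta^*$, we have $\alpha(\theta_0,x)<0$ whenever $\varphi(\theta_0,x)\le\lambda$. These properties survive small changes of $\varphi$, so we may assume that $\varphi(\theta_0,\cdot)$ is not constant on $J$. Pick interior points $x',x''$ of $J$ and a rational $\lambda'$ with

$$\varphi(\theta_0,x'')<\lambda'<\varphi(\theta_0,x')<\lambda.$$

There are a rational interval $I'=[p',q']\subseteq I$ around $\theta_0$ and disjoint open intervals $J'\ni x'$ and $J''\ni x''$ such that, for all $\theta\in I'$:

- $\alpha(\theta,x)<0$ whenever $\varphi(\theta,x)\le\lambda$;
- $\lambda'<\varphi(\theta,\cdot)<\lambda$ on $J'$, and $\varphi(\theta,\cdot)<\lambda'$ on $J''$;
- $\alpha(\theta,\cdot)>-\epsilon$ on $J'\cup J''$.

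Take continuous functions $\beta',\beta'',\gamma\colon[0,1]\to[0,1]$, with $\beta'$ and $\beta''$ supported in $J'$ and $J''$, such that $\beta'(x')=\beta''(x'')=1$, $\gamma(p')=0$ and $\gamma(q')=1$. Put

$$\tilde\alpha(\theta,x)=\alpha(\theta,x)+\epsilon\big(\beta'(x)+\gamma(\theta)\beta''(x)\big).$$

We check the five conditions for $\tilde\alpha$ and $(I',\lambda')$. Condition (S1) holds at $x'$. Condition (S2) holds because $\tilde\alpha<\epsilon$ wherever $\theta\in I'$ and $\varphi\le\lambda$. At the points concerned by (A1) and (A2), the added term vanishes and $\varphi\le\lambda$, so $\tilde\alpha=\alpha<0$. Finally, (A3) holds at $x''$. This proves the claim.

*Claim 2: for a residual set of $(\alpha,\varphi)$, every active pair has an $n$-successor for every $n$.*

Fix $(I,\lambda,n)$. The data for which $(I,\lambda)$ is active form an open set. By Claim 1, those for which it also has an $n$-successor form a dense open subset of it. The difference is nowhere dense, and there are countably many triples $(I,\lambda,n)$.

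Now take $(\alpha,\varphi)$ as in Claim 2. The pair $(I_1,\lambda_1)$ with $I_1=[0,1]$ and $\lambda_1>\max\varphi$ is active. Let $(I_{n+1},\lambda_{n+1})$ be an $n$-successor of $(I_n,\lambda_n)$, and choose $\theta\in\bigcap_nI_n$.

By (S1), $O_\theta\neq\emptyset$. If $\bar x$ minimized $\varphi(\theta,\cdot)$ on $O_\theta$, then (S1) would give $\varphi(\theta,\bar x)<\lambda_n$ for all $n$. By (S2), $\alpha(\theta,\bar x)<1/n$ for all $n$. This contradicts $\bar x\in O_\theta$. ∎

To pass from the ball $B$ to all costs, we let player 2 also choose a scale $r\in[0,1]$ at stage 1, and we multiply every action by $r$. Thus stage 1 consists in choosing $(r,r\theta)$. Each later constraint map $\mathcal Y$ is replaced by $r\mathcal Y(\cdot/r)$ for $r>0$, and by $\{0\}$ for $r=0$. The coin is scaled in the same way. Since all actions are bounded, these data are continuous.

Costs are now defined on $\hat Z=\{(r,r\zeta)\mid r\in[0,1],\ \zeta\in Z\}$. We denote the resulting eight-stage game by $\hat\Gamma(\alpha,u)$.

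**Theorem 3.1.** *In both the simultaneous and the coin version:*

*i) the pairs $(\alpha,u)\in\mathcal A\times B$ for which $\Gamma(\alpha,u)$ has an SPNE form a meager set;*

*ii) the pairs $(\alpha,u)\in\mathcal A\times C(\hat Z,\mathbb R^2)$ for which $\hat\Gamma(\alpha,u)$ has an SPNE form a meager set;*

*iii) for each $\alpha$ in a residual subset of $\mathcal A$, the costs $u$ for which $\hat\Gamma(\alpha,u)$ has an SPNE are meager in the whole space $C(\hat Z,\mathbb R^2)$.*

*Proof of i).* The map $(\alpha,u)\mapsto(\alpha,\varphi)$ is continuous and open. By Lemmas 3.2 and 3.3, there is a meager set $M\subseteq\mathcal A\times B$ outside which a trap exists. Lemma 3.1 applies.

*Proof of ii).* For $n\in\mathbb N$, $\kappa\in\mathbb Q^2$ and rational $\tau>0$, define

$$R_{n,\kappa,\tau}\colon C(\hat Z,\mathbb R^2)\to C(Z,\mathbb R^2),\qquad (R_{n,\kappa,\tau}u)(\zeta)=\frac{u(1/n,\zeta/n)-\kappa}{\tau}.$$

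These maps are continuous and open. The set $U=\bigcup R_{n,\kappa,\tau}^{-1}(B)$ is open, and we show that it is dense.

Given $u$, the functions $\zeta\mapsto u(1/n,\zeta/n)$ converge uniformly to the constant $u(0)$. Take $n$ large, $\kappa$ close to $u(0)$ and $\tau$ small. Then $u(1/n,\zeta/n)$ is uniformly close to $\kappa+\tau u^0(\zeta)$. By the Tietze theorem, a small change of $u$ makes the two functions equal, and the changed costs belong to $U$.

It follows that, for a residual set of $(\alpha,u)$, some triple $(n,\kappa,\tau)$ satisfies

$$(\alpha,R_{n,\kappa,\tau}u)\in(\mathcal A\times B)\setminus M.$$

Indeed, we only have to remove from $\mathcal A\times U$ countably many preimages of $M$. The subgames of $\hat\Gamma(\alpha,u)$ with $r=1/n$ are those of $\Gamma(\alpha,R_{n,\kappa,\tau}u)$, up to a relabeling of actions and a positive affine change of costs. One of them follows a trap, so it has no SPNE.

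*Proof of iii).* Apply the Kuratowski–Ulam theorem to ii). ∎

The next result shows that the meager set in iii) is dense.

**Proposition 3.1.** *In either version and for every $\alpha\in\mathcal A$, the costs $u$ for which $\hat\Gamma(\alpha,u)$ has an SPNE are dense in $C(\hat Z,\mathbb R^2)$.*

*Proof.* Here $\rho$ and $s$ denote the scaled actions. Given $u$, let $u^\circ$ be $u$ evaluated with $s$ replaced by $0$. Let $\chi(\rho)\in[0,1]$ be continuous, equal to $1$ for $\rho\le\delta$ and to $0$ for $\rho\ge2\delta$. Then $\chi u^\circ+(1-\chi)u$ tends uniformly to $u$ as $\delta\to0$. So we may assume that the costs do not depend on $s$ when $\rho\le\delta$.

We construct backwards, at each stage, a set-valued map $E$ from histories $\eta$ to equilibrium cost vectors, with non-empty values and compact graph. At terminal histories, $E(\eta)=\{u(\eta)\}$.

If player $i$ moves alone, we use inequality (1):

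$$E(\eta)=\Big\{v\in\bigcup_{a\in\mathcal Y(\eta)}E(\eta,a)\ \Big|\ v_i\le\inf_{a'\in\mathcal Y(\eta)}\ \max_{v'\in E(\eta,a')}v'_i\Big\}.$$

This set contains the minimizers of $v_i$ over the union. The right-hand side of the inequality is upper semicontinuous in $\eta$, so the graph is closed. Each such $v$ is sustained by following any deviation with the worst continuation for player $i$.

At stage 6 with $\rho\ge\delta$, select an element of $E(\eta,s)$ for each $s$, in all possible ways. Take the Nash equilibrium costs of the resulting finite games or, in the coin version, the expected costs. For $\rho\le\delta$, take $E(\eta,0)$, using the same continuation after every $s$. At $\rho=\delta$, take the union of the two sets. The graph is a union of two compact sets.

All the required choices come from measurable compact-valued maps. So they can be made Borel by the Kuratowski–Ryll-Nardzewski theorem [10, Theorem 12.13]. No player gains by deviating at a single stage, and the horizon is finite, so we obtain an SPNE. ∎

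### 3.3 Non-existence with probability one

Meager sets can be large in the sense of measure. We now show that, for one explicit smooth constraint, existence is exceptional in this sense too.

List the non-empty open subintervals of $]0,1[$ with rational endpoints as $J_1,J_2,\dots$, each infinitely often. Let $\beta_k\ge0$ be a smooth function that is positive exactly on $J_k$. Write the points of the Cantor set as $\theta=\sum_k2\theta_k3^{-k}$, with digits $\theta_k\in\{0,1\}$. Let $b_k\colon[0,1]\to[0,1]$ be smooth, with $b_k(\theta)=\theta_k$ on the Cantor set. Put

$$\alpha^*(\theta,x)=\sum_k\epsilon_kb_k(\theta)\beta_k(x),$$

where the numbers $\epsilon_k>0$ are so small that the series converges in $C^\infty$ and $\alpha^*\le1$. For $\theta$ in the Cantor set, $O_\theta$ is the union of the intervals $J_k$ with $\theta_k=1$.

Let $\psi\in C(Z,\mathbb R^2)$ equal $(0,2s_1-\rho)$ at the *reject* histories and $(0,0)$ elsewhere.

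**Theorem 3.2.** *In the coin version, for every $u\in C(Z,\mathbb R^2)$, there are at most countably many $t\in\mathbb R$ such that $u+t\psi\in B$ and $\Gamma(\alpha^*,u+t\psi)$ has an SPNE.*

*Proof.* Call $(\theta,x)$ a *test pair* if $\theta$ is a Cantor point with finitely many non-zero digits, $x$ is rational and $\alpha^*(\theta,x)>0$. There are countably many test pairs. By Lemma 3.1, it suffices to prove the following two claims.

*Claim 1: a given test pair fails to be splitting for at most one $t$ with $u+t\psi\in B$.*

Take $\rho=\alpha^*(\theta,x)/2$ and $z=(z_0,0,0)$. For the costs $u+t\psi$, let $p_t(z_0)$ and $q_t(z_0)$ be the values of $h$ at $s_1=0$ and at $s_1=\rho$. Both are negative at $z_0=-1$ and positive at $z_0=1$.

If the pair is not splitting for $t$, then $p_tq_t\ge0$ everywhere. So both functions vanish at a zero $\bar z_0$ of $p_t+q_t$. For $t'\ne t$ we get

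$$p_{t'}(\bar z_0)=-(t'-t)\rho,\qquad q_{t'}(\bar z_0)=(t'-t)\rho.$$

Hence the pair is splitting for $t'$.

*Claim 2: if the costs belong to $B$ and all test pairs are splitting, then there is a trap.*

Note that $\varphi(\theta,0)<\varphi(\theta,1)$ for all $\theta$. A *cylinder* is a subset of the Cantor set obtained by fixing finitely many initial digits. Write $m_k(\theta)$ for the minimum of $\varphi(\theta,\cdot)$ on $\bar J_k$.

We construct indices $k_1<k_2<\cdots$, points $x_n\in J_{k_n}$ and nested cylinders $U_n$. The cylinder $U_n$ contains the point $\theta^n$ whose non-zero digits are $k_1,\dots,k_n$. For every $\theta\in U_n$, we require:

- (a) $\varphi(\theta,0)<m_{k_j}(\theta)$ for $j\le n$;
- (b) $\varphi(\theta,x_n)<m_{k_j}(\theta)$ for $j<n$;
- (c) $(\theta,x_n)$ is splitting.

Start with $\theta^0=0$ and the whole Cantor set. Suppose that step $n$ is complete. By (a) and the intermediate value theorem, there is a listed interval $J$ such that

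$$\varphi(\theta^n,0)<\varphi(\theta^n,x)<m_{k_j}(\theta^n)\quad\text{for all }x\in\bar J\text{ and }j\le n.$$

These inequalities persist on a cylinder $U$ with $\theta^n\in U\subseteq U_n$. Choose $k_{n+1}>k_n$, beyond the digits fixed by $U$, such that $J_{k_{n+1}}=J$. Let $x_{n+1}$ be the midpoint of $J$.

Then $\theta^{n+1}\in U$, and $(\theta^{n+1},x_{n+1})$ is a test pair. Since splitting is an open condition, (c) holds on a cylinder $U_{n+1}\subseteq U$ containing $\theta^{n+1}$. Conditions (a) and (b) hold there by the choice of $U$.

The limit $\theta$ of $(\theta^n)_n$ belongs to every $U_n$, and $O_\theta=\bigcup_nJ_{k_n}$. By (b) and (c), it is a trap. ∎

**Remark 3.2.** In particular, let $t$ be random with an atomless distribution, and suppose that $u+t\psi\in B$ almost surely. Then the game almost surely has no SPNE. So non-existence is prevalent within $B$, in the sense of Hunt, Sauer and Yorke [9].

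## 4 From continuous to smooth objective functions

In Section 3, equilibrium fails after particular choices of $\theta$, and we do not claim that player 2 would make them. With smooth costs, the failure can be placed at the first move, and it occurs on an open set.

### 4.1 Failure at the first move

Delete stage 1 and take $\alpha(x)=x$. Call the resulting game $\Gamma_0(u)$. For each of the six endings, regard the costs as functions of the real variables among $(x,z,\rho,s)$ that precede it, defined on the full product of their intervals. The reference costs $u^0$ are polynomials.

**Theorem 4.1.** *Let $k=2$ in the simultaneous version and $k=1$ in the coin version. If $u-u^0$ is of class $C^k$, and all its partial derivatives of orders $0,\dots,k$ are bounded by $1/8$, then $\Gamma_0(u)$ has no SPNE.*

*Proof.* We have $u\in B$, and $\varphi$ is strictly increasing. So $\varphi$ has no minimum on $O=\,]0,1]$. By Lemma 3.1, it suffices to show that every $x>0$ is splitting.

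Fix $\rho=x/2$ and write $g(z,s)=h-h^0$. The derivatives of $g$ of orders $0,\dots,k$ are bounded by $1/4$. Consider the system

$$z_0=\frac{\rho^2}8-g(z,0,0),$$

$$z_1=-\frac\rho4-\frac{g(z,\rho,0)-g(z,0,0)}\rho,\qquad z_2=-\frac\rho4-\frac{g(z,0,\rho)-g(z,0,0)}\rho.$$

The right-hand sides are continuous in $z$ and lie in $[-1,1]$. By Brouwer's theorem, there is a solution. At this $z$, writing $h$ as a function of $s$,

$$h(0,0)=\rho^2/8,\qquad h(\rho,0)=h(0,\rho)=-\rho^2/8.$$

This settles the coin version. In the simultaneous version, $\partial_{s_1}\partial_{s_2}h\ge3/4$, so

$$h(\rho,\rho)\ge h(\rho,0)+h(0,\rho)-h(0,0)+\tfrac34\rho^2=\tfrac38\rho^2>0.$$

Hence $x$ is splitting in this version too. ∎

### 4.2 Three stages with fixed action sets

The last result uses neither chance nor history-dependent constraints. There are four players, named $A,B,C,D$.

1. Player $A$ chooses $\theta\in[-1,1]^5$.
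2. Players $A$ and $B$ simultaneously choose $x\in[-1,1]$ and $b\in\{0,1\}$.
3. Players $C$ and $D$ simultaneously choose $c,d\in\{-1,1\}$.

The reference costs are

$$f^0_A=x^2-2(2b-1)x+b\,(cx-cd+\theta_5c),\qquad f^0_B=bc,$$

$$f^0_C=-bc\,(x+\theta_1+\theta_2d)-(1-b)c,\qquad f^0_D=-bd\,(x+\theta_3+\theta_4c)-(1-b)d.$$

**Theorem 4.2.** *Let $f_i=f_i^0+e_i$, where each $e_i$ is continuous, is of class $C^2$ in $x$, and satisfies $|e_i|,|\partial_xe_i|,|\partial_x^2e_i|\le1/10$. Then the game has no SPNE.*

*Proof.* We first find a subgame in which the relevant ties are exact, and then show that it has no SPNE.

*Claim 1: there is a $\theta\in[-\frac1{10},\frac1{10}]^5$ such that, at $x=0$ and $b=1$, player $C$ is indifferent for each $d$, player $D$ is indifferent for each $c$, and $f_A$ has the same value at $(c,d)=(1,1)$ and at $(c,d)=(-1,-1)$.*

The conditions for $C$ read $2(\theta_1+\theta_2d)+E_d(\theta)=0$ for $d=\pm1$, where $E_d$ is continuous and $|E_d|\le1/5$. Equivalently,

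$$\theta_1=-\frac{E_1+E_{-1}}4,\qquad\theta_2=-\frac{E_1-E_{-1}}4.$$

The conditions for $D$ have the same form. The condition for $A$ is $\theta_5=-E(\theta)/2$, with $E$ continuous and $|E|\le1/5$. Brouwer's theorem gives a solution of these five equations.

Fix this $\theta$, and suppose that the subgame following it has an SPNE. If $b=0$, then $c=d=1$ by strict dominance. If $b=1$, each follower's advantage from playing $1$ is strictly increasing in $x$ and vanishes at $x=0$. So $c=d=\operatorname{sign}x$ whenever $x\neq0$.

Let $q$ be the probability of $b=1$, and let $F_q(x)$ be the expected cost of $A$ at $x\ne0$. By Claim 1, $F_q$ extends continuously to $x=0$.

*Claim 2: $F_q$ has a unique minimizer $x(q)$, and $x(0)<0<x(1)$.*

The function $F_q$ is strictly convex on $[-1,0]$ and on $[0,1]$. Up to errors of at most $1/10$, its left and right derivatives at $0$ are $2-5q$ and $2-3q$.

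If $q\le1/3$, both derivatives are positive, so the minimizer is unique and negative. If $q\ge1/3$, the right derivative exceeds the left one, so $F_q$ is strictly convex on $[-1,1]$. For $q=1$ the right derivative is negative, so $x(1)>0$. This proves the claim.

At $x=0$ and $b=1$, the profiles with $c\neq d$ cost player $A$ at least $4/5$. The two profiles with $c=d$ have a common cost, which is at most $-4/5$. So the actual expected cost of $x=0$ is at least $F_q(0)$. When $q>0$, equality requires $c=d$ almost surely after $(x,b)=(0,1)$.

Player $A$ can approach $\min F_q$ by choosing $x\ne0$. Hence she plays $x(q)$ with probability one and pays $\min F_q$. There are three cases.

- If $x(q)>0$, then $B$ strictly prefers $b=0$. So $q=0$, which contradicts $x(0)<0$.
- If $x(q)<0$, then $B$ strictly prefers $b=1$. So $q=1$, which contradicts $x(1)>0$.
- If $x(q)=0$, then $0<q<1$, and $c=d$ almost surely after $(0,1)$. Since the followers randomize independently, both play a pure action. Then $B$ strictly prefers one of his actions, which contradicts $0<q<1$. ∎

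## 5 Conclusions

The existence theory of Stackelberg games does not extend to all continuous hierarchical games, even after discarding a meager set of objective functions. With one simultaneous move or one coin toss, there are game forms in which the typical game has no SPNE. Smoothness does not help either, since non-existence then occurs on open sets. Devices such as public randomization [6] or atomless chance moves [7] are therefore needed for more than a few degenerate examples.

Our perturbations act on the objective functions and, in Theorem 3.1, on the constraint function $\alpha$. The binary menus and the coin are kept fixed. We do not know whether there is an open set of smooth *two-stage* games, with several leaders and several followers, having no SPNE. We also do not know whether Theorem 3.1 iii) can hold with semialgebraic constraints.
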